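\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}

\title{The price of proximal intractability\\ in stochastic composite minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic least squares with a proximally tractable regularizer can be solved at the statistical rate $\mathcal O(1/k)$ without strong convexity. We ask whether this remains possible when the regularizer is an expectation, accessible only through the proximal operators of its samples. We show that it does not, although $k$ samples still contain enough information. For $N$ samples and $q$ proximal calls per sample, we determine the minimax error in high dimension up to logarithmic factors. It is of order $1/N+1/(q\sqrt N)$. Hence no method that calls each sample once improves on $k^{-1/2}$, and the optimal rate for $k$ calls in total is $k^{-2/3}$. Under strong convexity with condition number $\kappa$, the optimal squared distance exceeds the statistical limit by a factor of about $\kappa$ with one call per sample, and by a factor of order $\sqrt\kappa$ when samples may be reused. The upper bounds are attained by stochastic proximal splitting with a table of past subgradients. The lower bounds hold for all randomized methods.
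\end{abstract}

\section{Introduction}

We study the convex problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\; F(x):=\E[F(x;\xi)],\qquad F(x;\xi):=f(x;\xi)+h(x;\xi),
\end{equation}
where $f(\cdot;\xi)$ is smooth and $h(\cdot;\xi)$ is proper, closed and convex. The proximal operator of each $h(\cdot;\xi)$ is available, but that of the expectation is not. Analysis sparsity, graph trend filtering and problems with many constraints have this form.

Patrascu and Irofti \cite{PI} analyzed the Stochastic Splitting Proximal Gradient (SSPG) method, which takes one gradient step and one proximal step on each sample. If the smooth part is $\sigma$-strongly convex, its squared distance to the solution $x^*$ after $k$ steps is of order $\Sigma/(\sigma^2k)$. Here $\Sigma=\E\norm{g(\xi)}^2$, and $g(\xi)\in\partial F(x^*;\xi)$ has mean zero. Stochastic gradient descent has the same bound on smooth problems, which suggests that an intractable regularizer costs nothing.

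For least squares, however, this is not the right benchmark. Let $H\preceq LI$ be the Hessian. The statistical difficulty is governed by
\[
V=\E[g(\xi)^TH^{-1}g(\xi)].
\]
In well-specified regression $V$ is the dimension times the noise variance, however ill-conditioned $H$ is. For a tractable regularizer and additive gradient noise, Flammarion and Bach \cite{FB} obtain the error $\mathcal O((V+LR^2)/k)$, where $R$ bounds the initial distance. They use each sample once and need no strong convexity. In the same terms SSPG guarantees only $\mathcal O(R\sqrt{LV/k})$. We determine how much of this gap is due to SSPG and how much to the model.

\medskip
\noindent\textbf{Contributions.} $(i)$ With $N$ samples and $q$ calls per sample, the minimax value of $\E\norm{\hat x-x^*}_H^2$ is, up to logarithmic factors,
\[
\frac{V+LR^2}{N}+\frac{R}{q}\sqrt{\frac{LV}{N}}
\]
(Theorem \ref{th:convex}). Thus about $\sqrt N$ calls per sample are necessary and sufficient to reach the statistical accuracy of $N$ samples. $(ii)$ We find the optimal rate when only the total number of calls is limited. Its exponent is $2/3$. $(iii)$ We prove the corresponding results for the squared distance under strong convexity, the setting of \cite{PI} (Theorem \ref{th:strong}). Reusing samples improves the noise term by $\sqrt\kappa$, where $\kappa=L/\sigma$, and no method can improve it further. The table summarizes the minimax rates, up to logarithmic factors.

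\begin{center}
\begin{tabular}{lcc}
\hline
Budget & convex, $\E\norm{\hat x-x^*}_H^2$ & strongly convex, $\E\norm{\hat x-x^*}^2$\\
\hline
$k$ samples, one call each & $k^{-1/2}$ & $\kappa V/(\sigma k)$\\
$k$ calls, reuse allowed & $k^{-2/3}$ & $\sqrt\kappa\,V/(\sigma k)$\\
$k$ samples, unlimited calls & $k^{-1}$ & $V/(\sigma k)$\\
\hline
\end{tabular}
\end{center}

\subsection{Previous work}

The almost sure convergence of SSPG was proved in \cite{SBH}. For this and related schemes, \cite{PI,PN,WB,AD} give rates of order $k^{-1/2}$ in the convex case or $k^{-1}$ in the strongly convex case, with noise measured in the Euclidean norm. Last iterates are treated in \cite{VFA}. If only $\Sigma$ and $\sigma$ are prescribed, then $\Sigma/(\sigma^2k)$ is already optimal for estimating a mean. Such bounds therefore cannot distinguish tractable from intractable regularizers.

Rates governed by $V$ are known for least squares \cite{BM}, for smooth strongly convex losses \cite{FGKS} and for least squares with a tractable regularizer \cite{FB}. Asymptotic optimality with a deterministic nonsmooth term is proved in \cite{DDJ}. We know of no earlier matching bounds of this kind for \eqref{problem}. Several passes are known to help stochastic gradient descent on hard regression problems \cite{PRB}, but that result concerns one algorithm. A logarithmic gap between sample and oracle complexity, for finding small gradients, appears in \cite{FSSSSW}. The gaps below are polynomial and hold for every algorithm.

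Our upper bounds build on known tools. The table of subgradients and its Lyapunov function come from Point-SAGA \cite{Def} and the stochastic decoupling method \cite{MR}, which solve finite sums. Balancing estimation against optimization error goes back at least to \cite{BB}.

The lower bounds are the main technical contribution. They use randomly rotated chains with flat regions, a technique of Woodworth and Srebro \cite{WS} for finite sums. We add two features. A whole chain is placed inside one sample, in such a way that its subgradient at the solution lies in the strongly curved directions of $f$. This keeps $V$ small. Also, the last link of the chain conceals the linear term that determines the solution. A sample can then be statistically very informative and still disclose almost nothing in a few calls.

\medskip
\noindent\textbf{Notations.} We write $[m]=\{1,\dots,m\}$, and $\mathbb I_X$ is the indicator function of $X$. For $A\succeq0$ let $\norm x_A^2=x^TAx$ and $\norm v_{A^{-1}}^2=\sup_x\{2\ip vx-\norm x_A^2\}$, which is infinite outside the range of $A$. We set $\prox_{h,\mu}(y;\xi)=\arg\min_z\{h(z;\xi)+\frac1{2\mu}\norm{z-y}^2\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $C$ is a sufficiently large universal constant.

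\subsection{Preliminaries}

Fix $x^0\in\R^n$ and $L,R,V>0$, and put $\Lambda=LR^2$. All functions of $\xi$ are assumed measurable.

\begin{assumption}\label{ass}
The functions $h(\cdot;\xi)$ are proper, closed and convex. Moreover:

\noindent$(i)$ Each $f(\cdot;\xi)$ has an $L$-Lipschitz gradient, and $f(\cdot;\xi)-\frac12\norm\cdot_{H_\xi}^2$ is convex for some matrix $H_\xi\succeq0$. We put $H=\E[H_\xi]$.

\noindent$(ii)$ There are a point $x^*$, with $F(x^*;\xi)$ integrable, and subgradients $g(\xi)\in\partial F(x^*;\xi)$ such that
\[
\norm{x^0-x^*}\le R,\qquad \E[g(\xi)]=0,\qquad \E\norm{g(\xi)}_{H^{-1}}^2\le V.
\]
\end{assumption}

The main example is $f(x;\xi)=\frac12\norm{T_\xi x-y_\xi}^2$ with $H_\xi=T_\xi^TT_\xi$. Part $(i)$ implies $H_\xi\preceq LI$, so $\Sigma:=\E\norm{g(\xi)}^2\le LV$.

\begin{remark}
The assumption gives $F(x)-F(x^*)\ge\frac12\norm{x-x^*}_H^2$. So $x^*$ solves \eqref{problem}, and our lower bounds on $\norm{\hat x-x^*}_H^2$ also apply to the objective gap. The upper bounds concern distances, as in \cite{PI}, because $F(\hat x)$ may be infinite when constraints are sampled. For least squares, $\norm{\hat x-x^*}_H^2$ is the mean squared difference between the predictions of $\hat x$ and $x^*$.
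\end{remark}

A \emph{method} is any randomized procedure that accesses independent samples $\xi_1,\xi_2,\dots$ through calls and returns a point $\hat x$. In a \emph{call} to sample $j$ it chooses $x$ and receives $\nabla f(x;\xi_j)$, then chooses $y$ and $\mu>0$ and receives $\prox_{h,\mu}(y;\xi_j)$. One SSPG iteration is one call. The method knows the scalar parameters. Its queries, memory and computation are unrestricted.

Consider the infimum over methods of the supremum of $\E\norm{\hat x-x^*}_H^2$ over the problems in $\R^n$ that satisfy Assumption \ref{ass}. We denote it by
\begin{itemize}
\item $\cR(N,q)$ for methods that use $\xi_1,\dots,\xi_N$ and call each at most $q$ times;
\item $\cR(k)$ for methods that make at most $k$ calls in total;
\item $\cR_0(k)$ for the same methods, on the subclass where $H_\xi=H$ is not random.
\end{itemize}
The subclass contains all problems with a deterministic $f$, and least squares with additive gradient noise. We define $\cD(N,q)$ and $\cD(k)$ likewise for the error $\E\norm{\hat x-x^*}^2$, under the additional condition $H\succeq\sigma I$.

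We use two standard concentration bounds. If $X_1,\dots,X_N$ are independent $n\times n$ matrices with $0\preceq X_i\preceq bI$ and $\E X_i=I$, then \cite{Tro}
\begin{equation}\label{chernoff}
\Pb\Big(\sum\nolimits_iX_i\not\succeq\tfrac N2I\Big)\le ne^{-N/(8b)}.
\end{equation}
If $u$ is uniform on the unit sphere of a $d$-dimensional subspace and $y$ is fixed, then \cite[Lemma 2.2]{Ball}
\begin{equation}\label{cap}
\Pb(|\ip uy|>\delta\norm y)\le2e^{-d\delta^2/2}.
\end{equation}

\section{Stochastic Splitting Proximal Gradient with Memory}

The method keeps a pool of $N$ samples. For each of them it stores a vector $a_i$ that estimates $g(\xi_i)$, and it uses this vector to cancel the noise of the SSPG step. Let $\bar a=\frac1N\sum_ia_i$.

\begin{flushleft}
\textbf{SSPG with Memory (SSPG-M)}: Draw $\xi_1,\dots,\xi_N$ and set $a_1=\dots=a_N=0$. For $j=0,\dots,K-1$:\\
1. Choose $i\in[N]$ uniformly at random.\\
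2. Update:
\begin{align*}
x^{j+1}&=\prox_{h,\mu}\big(x^j-\mu(\nabla f(x^j;\xi_i)-a_i+\bar a);\,\xi_i\big),\\
v&=a_i-\bar a+(x^j-x^{j+1})/\mu,\qquad a_i\leftarrow\tfrac12(a_i+v).
\end{align*}
Return $\bar x=\frac1K\sum_{j<K}x^j$.
\end{flushleft}

Each iteration makes one call, and the matrices $H_\xi$ are never used. If the table is frozen at zero, we obtain SSPG on the pool. If $N=1$, we obtain the proximal gradient method. If $f=0$ and $a_i$ is replaced by $v$, we obtain Point-SAGA. Replacing $a_i$ by the midpoint creates a negative term in the analysis, which pays for the explicit gradient step.

\section{Iteration complexity in expectation}

All upper bounds start from one inequality.

\begin{lemma}\label{lem:basic}
Let $g\in\partial F(x^*;\xi)$ and $v\in\nabla f(x;\xi)+\partial h(x^+;\xi)$. Then
\[
2\ip{v-g}{x^+-x^*}\ge\norm{x-x^*}_{H_\xi}^2-L\norm{x^+-x}^2.
\]
\end{lemma}
\begin{proof}
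Let $d=\nabla f(x;\xi)-\nabla f(x^*;\xi)$. By monotonicity of $\partial h(\cdot;\xi)$, the left side is at least $2\ip d{x-x^*}+2\ip d{x^+-x}$. The product $\ip d{x-x^*}$ is at least $\norm{x-x^*}_{H_\xi}^2$, and by cocoercivity it is also at least $\norm d^2/L$. Finally, $2\ip d{x^+-x}\ge-\norm d^2/L-L\norm{x^+-x}^2$.
\end{proof}

For a fresh sample this gives the recurrence of \cite{PI}, written here in a general metric.

\begin{lemma}\label{lem:fresh}
Fix $x$ and $P\succeq2LI$. Let $p$ minimize $\ip{\nabla f(x;\xi)}z+h(z;\xi)+\frac12\norm{z-x}_P^2$ over $z$. Then
\[
\E\big[\norm{p-x^*}_P^2+\tfrac14\norm{p-x}_P^2\big]\le\norm{x-x^*}_P^2-\norm{x-x^*}_H^2+4\E\norm{g(\xi)}_{P^{-1}}^2.
\]
\end{lemma}
\begin{proof}
The vector $v=P(x-p)$ lies in $\nabla f(x;\xi)+\partial h(p;\xi)$. By Lemma \ref{lem:basic},
\begin{align*}
\norm{p-x^*}_P^2&=\norm{x-x^*}_P^2-2\ip v{p-x^*}-\norm{p-x}_P^2\\
&\le\norm{x-x^*}_P^2-\norm{x-x^*}_{H_\xi}^2-2\ip{g(\xi)}{p-x^*}-\tfrac12\norm{p-x}_P^2.
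\end{align*}
Use $-2\ip g{p-x}\le4\norm g_{P^{-1}}^2+\frac14\norm{p-x}_P^2$ and $\E\ip{g(\xi)}{x-x^*}=0$.
\end{proof}

The choice $P=I/\mu$ is SSPG. Summing over $N$ steps with $\mu=\min\{\frac1{2L},\frac R{2\sqrt{NLV}}\}$, the averaged iterate satisfies
\begin{equation}\label{sspg}
\E\norm{\bar x-x^*}_H^2\le\frac{R^2}{\mu N}+4\mu LV\le\frac{2\Lambda}N+4\sqrt{\frac{\Lambda V}N}.
\end{equation}
If $H\succeq\sigma I$, take $\mu_j=\frac2{\sigma(j+4\kappa)}$. Multiplying the recurrence for $\E\norm{x^{j+1}-x^*}^2$ by $(j+4\kappa)(j+4\kappa-1)$ and summing gives
\begin{equation}\label{sspgstrong}
\E\norm{x^N-x^*}^2\lesssim\frac{\Sigma}{\sigma^2N}+\frac{\kappa^2R^2}{N^2}\le\frac{\kappa V}{\sigma N}+\frac{\kappa^2R^2}{N^2}.
\end{equation}

We now compare SSPG-M directly with $x^*$. This avoids any assumption on the solution of the pooled problem.

\begin{lemma}\label{lem:memory}
Fix the pool and any $g_i\in\partial F(x^*;\xi_i)$. Let $\bar g=\frac1N\sum_ig_i$ and $\hat H=\frac1N\sum_iH_{\xi_i}$. If $\mu\le\frac1{4L}$, then, in expectation over the indices,
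\[
\E\norm{\bar x-x^*}_{\hat H}^2\le5\norm{\bar g}_{\hat H^{-1}}^2+Q,\qquad Q:=\frac2{\mu K}\Big(\norm{x^0-x^*}^2+2\mu^2\sum_i\norm{g_i}^2\Big).
\]
\end{lemma}
\begin{proof}
Consider one iteration, and mark the new values with $+$. Let $e=x^j-x^*$, $d_i=a_i-g_i$, $\bar d=\bar a-\bar g$ and $\Psi=\norm e^2+2\mu^2\sum_i\norm{d_i}^2$. The update gives $v\in\nabla f(x^j;\xi_i)+\partial h(x^{j+1};\xi_i)$ and
\[
e^++\mu(v-g_i)=e-\mu\bar g+\mu(d_i-\bar d).
\]
Square both sides, average over $i$ and apply Lemma \ref{lem:basic}:
\[
\E\norm{e^+}^2+\mu^2\E\norm{v-g_i}^2\le\norm{e-\mu\bar g}^2+\mu^2\big(\E\norm{d_i}^2-\norm{\bar d}^2\big)-\mu\norm e_{\hat H}^2+\mu L\,\E\norm{e^+-e}^2.
\]
By the parallelogram law,
\[
2\norm{d_i^+}^2-2\norm{d_i}^2=\norm{v-g_i}^2-\norm{d_i}^2-\tfrac12\norm{v-a_i}^2.
\]
Since $e^+-e=-\mu(v-a_i+\bar d+\bar g)$ and $\mu L\le\frac14$, the Cauchy--Schwarz inequality gives
\[
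\mu L\norm{e^+-e}^2\le\mu^2\big(\tfrac12\norm{v-a_i}^2+\norm{\bar d}^2+\norm{\bar g}^2\big).
\]
Combining the last three displays,
\[
\E\Psi^+-\Psi\le-\mu\norm e_{\hat H}^2-2\mu\ip{\bar g}e+2\mu^2\norm{\bar g}^2\le-\tfrac\mu2\norm e_{\hat H}^2+\tfrac{5\mu}2\norm{\bar g}_{\hat H^{-1}}^2.
\]
The second step uses $-2\ip{\bar g}e\le\frac12\norm e_{\hat H}^2+2\norm{\bar g}_{\hat H^{-1}}^2$ and $\norm{\bar g}^2\le L\norm{\bar g}_{\hat H^{-1}}^2$. Sum over the iterations and apply Jensen's inequality.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumption \ref{ass} hold. With $N$ samples and at most $K$ calls:

\noindent$(i)$ If $H_\xi=H$, SSPG-M attains
\[
\E\norm{\hat x-x^*}_H^2\le\frac{5V}N+\frac{6\sqrt{N\Lambda V}}K+\frac{16\Lambda}K.
\]
$(ii)$ If $K\ge N$, SSPG-M with a small ridge term attains
\[
\E\norm{\hat x-x^*}_H^2\lesssim\frac{V+\Lambda\ln(2nN)}N+\frac{\sqrt{N\Lambda V}}K.
\]
$(iii)$ If $H\succeq\sigma I$, restarted SSPG-M attains
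\[
\E\norm{\hat x-x^*}^2\lesssim\frac V{\sigma N}+\frac{N\Sigma}{\sigma^2K^2}+R^2\Big(\frac{\kappa^3}{K^3}+ne^{-N/(8\kappa)}\Big).
\]
\end{theorem}
\begin{proof}
$(i)$ Apply Lemma \ref{lem:memory} with $g_i=g(\xi_i)$ and $\mu=\min\{\frac1{4L},\frac R{\sqrt{2NLV}}\}$. Then $\E\norm{\bar g}_{H^{-1}}^2\le V/N$ and $\E Q\le4R^2/(\mu K)$, which gives the claim.

$(ii)$ Let $\lambda=96L\ln(2nN)/N$. If $\lambda>L$, return $x^0$, whose error is at most $\Lambda\le\lambda R^2$. Otherwise $N\ge2$, and we add $\frac\lambda2\norm{x-x^0}^2$ to each $f(\cdot;\xi)$. The new components have $2L$-Lipschitz gradients, curvature matrices $H_\xi+\lambda I$, and subgradients $g_i=g(\xi_i)+\lambda(x^*-x^0)$ at $x^*$. Put $A=H+\lambda I$ and $\hat A=\hat H+\lambda I$. Then
\[
\E\norm{\bar g}_{A^{-1}}^2\le V/N+\lambda R^2,\qquad \E\norm{g_i}^2\le\Sigma':=LV+\lambda^2R^2.
\]
Take $\mu=\min\{\frac1{8L},\frac R{\sqrt{2N\Sigma'}}\}$. Since $K\ge N$,
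\[
\E Q\le4R^2/(\mu K)\lesssim\lambda R^2+\sqrt{N\Lambda V}/K.
\]

Let $\mathcal B$ be the event $\hat A\not\succeq A/4$. Outside $\mathcal B$, Lemma \ref{lem:memory} bounds the conditional error by $80\norm{\bar g}_{A^{-1}}^2+4Q$, whose expectation has the required size.

On $\mathcal B$ we use $H\preceq N\lambda I\preceq N\hat A$. The conditional error is then at most $\frac5\lambda\sum_i\norm{g_i}^2+NQ$. For each $i$, the event $\mathcal B$ is contained in
\[
\mathcal B_i=\Big\{\sum\nolimits_{j\ne i}(H_{\xi_j}+\lambda I)\not\succeq\tfrac{N-1}2A\Big\},
\]
which is independent of $g_i$. Applying \eqref{chernoff} to $A^{-1/2}(H_{\xi_j}+\lambda I)A^{-1/2}$ with $b=2L/\lambda$ gives $\Pb(\mathcal B_i)\le ne^{-N\lambda/(32L)}\le N^{-3}$. Hence $\mathcal B$ contributes at most
\[
N^{-2}(5\Sigma'/\lambda+\E Q)\le5V/N+5\lambda R^2+\E Q.
\]

$(iii)$ Keep one pool and run stages $s=0,\dots,J-1$, as many as the budget allows. Stage $s$ has length $K_s=2^s\lceil128\kappa\rceil$ and stepsize $32/(\sigma K_s)\le\frac1{4L}$. It starts from the previous output, with the table reset to zero. Project the final point onto the ball of radius $R$ about $x^0$. If no stage fits, return $x^0$; the bound then holds because $K\lesssim\kappa$.

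By \eqref{chernoff}, the event $\hat H\not\succeq H/2$ has probability at most $ne^{-N/(8\kappa)}$, and on it the error is at most $4R^2$. Fix a pool with $\hat H\succeq H/2$, let $g_i=g(\xi_i)$, and let $r_s$ be the mean squared distance to $x^*$ before stage $s$. Lemma \ref{lem:memory} gives
\[
r_{s+1}\le\frac{r_s}8+\frac{20}\sigma\norm{\bar g}_{H^{-1}}^2+\frac{256}{\sigma^2K_s^2}\sum_i\norm{g_i}^2.
\]
Since $K_{J-1}>K/4$, unrolling this recurrence yields
\[
r_J\lesssim\frac{\kappa^3R^2}{K^3}+\frac1\sigma\norm{\bar g}_{H^{-1}}^2+\frac1{\sigma^2K^2}\sum_i\norm{g_i}^2.
\]
It remains to take the expectation over the pool.
\end{proof}

When products with $H$ are available, the pool can be dispensed with. It is enough to spend several calls on each sample before discarding it. The proof is in the appendix.

\begin{proposition}\label{prop:stream}
Let Assumption \ref{ass} hold and $\omega\ge1$. There is a one-pass method that stores $\mathcal O(1)$ vectors, uses $\mathcal O(\omega\ln(2N\omega))$ calls and products with $H$ per sample, and attains
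\[
\E\norm{\hat x-x^*}_H^2\lesssim\frac\Lambda N+\ln(2N)\Big(\frac VN+\frac1\omega\sqrt{\frac{\Lambda V}N}\Big).
\]
\end{proposition}

\section{Lower complexity bounds}

We construct one family of problems, with $x^0=0$. Its parameters are integers $m,G,t\ge1$ and reals $r>0$ and $0<\sigma\le L$. Put
\[
M=mG,\qquad\rho=\frac r{\sqrt M},\qquad\alpha=\frac\rho{\sqrt t},\qquad\eta=\frac\alpha{2t},\qquad\gamma=\frac{10\sigma r^2}\alpha,\qquad\delta=\frac1{32t^{3/2}}.
\]
Let $D=t+\lceil2048t^3\ln(32Mt^2)\rceil$ and $n\ge2MD$. Split $\R^n$ orthogonally into $M$ \emph{blocks} $U_i\oplus W_i$, where each $U_i$ and $W_i$ has dimension at least $D$. Write $x_i$ for the component of $x$ in block $i$. Partition the blocks into $m$ \emph{groups} of size $G$, and let $\Gamma(i)$ be the group of block $i$.

Choose orthonormal \emph{frames} $u_{i1},\dots,u_{it}\in U_i$ and $w_{i1},\dots,w_{it}\in W_i$, and set
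\[
x^*=\sum_{i=1}^M\sum_{j=1}^t(\alpha-j\eta)w_{ij},\qquad b_i=m\sigma\sum_{l\in\Gamma(i)}x_l^*,\qquad X=\{x:\norm{x_i}\le\rho\ \text{for all }i\}.
\]
The coefficients of $x^*$ lie in $[\alpha/2,\alpha]$, so $x^*\in X$ and $\norm{x^*}\le r$. Moreover,
\begin{equation}\label{small}
|\ip{b_i}x|\le m\sigma G\rho^2=\sigma r^2=\gamma\alpha/10\qquad\text{for all }x\in X.
\end{equation}

A sample is a uniformly random pair $\xi=(i,\tau)\in[M]\times\{-1,1\}$. Given $\xi$, the $2t$ vectors $v_j^\pm=w_{ij}\pm\tau u_{ij}$ are pairwise orthogonal. Define the affine \emph{links}
\begin{align*}
\varphi_1(x)&=\alpha-\eta-\ip{v_1^+}x,\\
\varphi_j(x)&=\ip{v_{j-1}^--v_j^+}x-\eta\qquad(2\le j\le t),\\
\varphi_{t+1}(x)&=\ip{v_t^-}x-\alpha/4-\ip{b_i}x/\gamma,
\end{align*}
and the regularizer
\[
h(x;\xi)=\gamma\sum_{j=1}^{t+1}\max\{\varphi_j(x),0\}+\mathbb I_X(x).
\]

Let $H$ act as $L$ on every $U_l$ and as $\sigma$ on every $W_l$. The smooth part is $f(x;\xi)=\frac12\norm x_{H_\xi}^2$, in one of two versions:
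\begin{itemize}
\item \emph{deterministic}: $H_\xi=H$;
\item \emph{coupled}, allowed when $m\sigma\le L$: $H_\xi$ acts as $L$ on every $U_l$, as $m\sigma$ on $W_l$ for $l\in\Gamma(i)$, and as $0$ on the other $W_l$.
\end{itemize}
In both versions $\E H_\xi=H\succeq\sigma I$, and $f$ does not depend on the frames.

\begin{lemma}\label{lem:member}
Suppose that $r\le R$ and
\begin{equation}\label{member}
800\,\sigma^2r^2Mt^2\le LV.
\end{equation}
In the deterministic version suppose also that $(m-1)\sigma r^2\le V/2$. Then Assumption \ref{ass} holds for every choice of frames.
\end{lemma}
\begin{proof}
We have $\varphi_j(x^*)=0$ for $j\le t$, and $\varphi_{t+1}(x^*)\ge\alpha/4-\alpha/10>0$ by \eqref{small}. Hence $\partial h(x^*;\xi)$ contains
\[
\gamma\sum_{j=1}^{t+1}\nabla\varphi_j=\gamma\sum_{j=1}^t(v_j^--v_j^+)-b_i=-2\gamma\tau\sum_{j=1}^tu_{ij}-b_i.
\]
Take $g(\xi)=H_\xi x^*-b_i-2\gamma\tau\sum_ju_{ij}$. Its mean is zero, because $\E b_i=\sigma x^*=Hx^*$ and $\tau$ is symmetric.

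The component of $g(\xi)$ in $U_i$ contributes $4\gamma^2t/L=400\sigma^2r^2Mt^2/L\le V/2$ to $\E\norm{g(\xi)}_{H^{-1}}^2$. In the coupled version $H_\xi x^*=b_i$, so there is no other component. In the deterministic version the other component contributes
\[
\sigma^{-1}\E\norm{b_i-\sigma x^*}^2=(m-1)\sigma\norm{x^*}^2\le V/2.\qedhere
\]
\end{proof}

Next we show that a call advances by at most one link, whatever its stepsize and however large its query. For $j\le t$, let $h_j(\cdot;\xi)$ be obtained from $h(\cdot;\xi)$ by deleting the links after $\varphi_j$. It depends only on the first $j$ pairs $(u_{il},w_{il})$ of block $i$.

Given $y\in\R^n$, let $y^\perp$ be the component of $y_i$ orthogonal to the first $j-1$ pairs. Call $y$ \emph{$(i,j)$-blind} if
\[
|\ip{y^\perp}{u_{il}}|\le\delta\norm{y^\perp}\quad\text{and}\quad|\ip{y^\perp}{w_{il}}|\le\delta\norm{y^\perp}\qquad\text{for all }j\le l\le t.
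\]

\begin{lemma}\label{lem:chain}
If $\xi=(i,\tau)$, $j\le t$ and $y$ is $(i,j)$-blind, then $\prox_{h,\mu}(y;\xi)=\prox_{h_j,\mu}(y;\xi)$ for every $\mu>0$.
\end{lemma}
\begin{proof}
Let $p=\prox_{h_j,\mu}(y;\xi)$. The optimality condition in block $i$ reads
\[
p_i=\beta\Big(y_i-\mu\gamma\sum_{l\le j}\theta_l\nabla\varphi_l\Big)
\]
for some $\theta_l\in[0,1]$ and $\beta\in(0,1]$, where $\beta$ accounts for the constraint $\norm{p_i}\le\rho$.

Let $\Pi$ be the projector, within the block, onto the orthogonal complement of the first $j-1$ pairs and of $v_j^+$. It annihilates $\nabla\varphi_1,\dots,\nabla\varphi_j$, so $\Pi p_i=\beta\Pi y^\perp$. By blindness,
\[
\norm{\Pi y^\perp}^2=\norm{y^\perp}^2-\tfrac12\ip{y^\perp}{v_j^+}^2\ge(1-2\delta^2)\norm{y^\perp}^2\ge\tfrac14\norm{y^\perp}^2.
\]
Hence $\beta\norm{y^\perp}\le2\rho$.

Let $v$ be $v_j^-$ or any $v_l^\pm$ with $l>j$. It lies in the range of $\Pi$, and therefore
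\[
|\ip vp|=\beta|\ip v{y^\perp}|\le4\delta\rho=\eta/4.
\]
It follows that $\varphi_l(p)\le-\eta/2$ for $j<l\le t$. By \eqref{small} and $\eta\le\alpha/2$, also $\varphi_{t+1}(p)\le\alpha/8-\alpha/4+\alpha/10<0$. Thus $h(p;\xi)=h_j(p;\xi)$. Since $h\ge h_j$ everywhere, $p$ also solves the proximal problem for $h$.
\end{proof}

\begin{theorem}\label{th:lower}
Suppose that a method satisfies one of the following conditions:

\noindent$(a)$ it uses at most $m/2$ samples;

\noindent$(b)$ $G=1$, and it makes at most $Mt/2$ calls;

\noindent$(c)$ $t=q(4+\lceil\log_2G\rceil)$, and it uses at most $M$ samples and calls each at most $q$ times.

\noindent Then, in either version, there are frames for which $\E\norm{\hat x-x^*}^2\ge\frac3{64}r^2$.
\end{theorem}
\begin{proof}
Draw all frames independently and uniformly. It suffices to prove the bound on average over them.

\emph{An auxiliary oracle.} Initially all groups are closed and all pairs are hidden. Consider the $j$-th call to a sample in block $i$, counted over all samples in that block. If its group is closed and $j\le t$, expose the $j$-th pair of the block and answer with the proximal operator of $h_j$. Otherwise, open the group, expose all its pairs and answer with that of $h$. Gradients are always exact.

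Run the method with this oracle. Let the history consist of its random seed, all the samples $(i,\tau)$, and the exposed pairs. Every answer, every query and the output are functions of the history at that time. Conditionally on the history, each hidden vector is therefore uniform on a unit sphere in a subspace of dimension at least $D-t$.

Let $\mathcal G$ be the event that the following both hold in this run. Every proximal query answered with $h_j$ in block $i$ is $(i,j)$-blind. The output is $(i,j)$-blind whenever $j$ is the first pair still hidden in block $i$. This involves at most $t+1$ points per block, each tested against at most $2t$ vectors. By \eqref{cap},
\[
\Pb(\mathcal G^c)\le8Mt^2e^{-(D-t)\delta^2/2}\le\tfrac14.
\]
On $\mathcal G$, Lemma \ref{lem:chain} and induction show that the run coincides with the run on the true oracle.

\emph{The error.} Let $Y$ be the fraction of the $Mt$ pairs that are exposed at the end. In block $i$, let $\hat x_i^\perp$ and $z_i$ be the components of $\hat x_i$ and $x_i^*$ orthogonal to the exposed pairs. On $\mathcal G$,
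\[
|\ip{\hat x_i^\perp}{z_i}|\le\delta\sqrt t\,\norm{\hat x_i^\perp}\norm{z_i}\le\tfrac12\norm{\hat x_i^\perp}\norm{z_i},
\]
so $\norm{\hat x_i^\perp-z_i}^2\ge\frac34\norm{z_i}^2$. Each hidden pair contributes at least $\alpha^2/4$ to $\sum_i\norm{z_i}^2$, and $Mt\alpha^2=r^2$. Consequently, the true run satisfies
\[
\E\norm{\hat x-x^*}^2\ge\tfrac3{16}r^2\,\E[(1-Y)\mathbf 1_{\mathcal G}]\ge\tfrac3{16}r^2\big(\tfrac34-\E Y\big).
\]

\emph{The exposed fraction.} It remains to show that $\E Y\le\frac12$. In case $(a)$, at most half of the groups are touched. In case $(b)$, opening a group exposes nothing new, so each call exposes at most one pair.

In case $(c)$, put $s=t/q$. A group opens only if one of its blocks is drawn at least $s+1$ times. For a given block this has probability at most $\binom M{s+1}M^{-s-1}\le1/(s+1)!\le2^{-s}$. So each group opens with probability at most $G2^{-s}\le\frac1{16}$. The closed groups contain at most $Mq$ exposed pairs, a fraction $1/s\le\frac14$ of all pairs. Hence $\E Y\le\frac5{16}$.
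\end{proof}

\section{Minimax rates}

We now match the two sides. The conditions $N\ge V/\Lambda$ and $k\ge V/\Lambda$ below say that the statistical error is at most the bound $\Lambda$ on the error of $x^0$.

\begin{theorem}\label{th:convex}
The following upper bounds hold in every dimension. The lower bounds hold for $n\ge C(Nq)^4$ in $(i)$, and for $n\ge Ck^4$ in $(ii)$ and $(iii)$.

\noindent$(i)$ If $N\ge V/\Lambda$ and $q\ge1$, then
\[
\frac{V+\Lambda}N+\frac1{q\ln(2N)}\sqrt{\frac{\Lambda V}N}\ \lesssim\ \cR(N,q)\ \lesssim\ \ln(2nN)\bigg(\frac{V+\Lambda}N+\frac1q\sqrt{\frac{\Lambda V}N}\bigg).
\]
$(ii)$ If $k\ge V/\Lambda$, then
\[
\frac\Lambda k+\frac{(\Lambda V(V+\Lambda))^{1/3}}{k^{2/3}}\ \lesssim\ \cR(k)\ \lesssim\ \ln(2nk)\bigg(\frac\Lambda k+\frac{(\Lambda V(V+\Lambda))^{1/3}}{k^{2/3}}\bigg).
\]
$(iii)$ If $k\ge\max\{V/\Lambda,(\Lambda/V)^2\}$, then $\cR_0(k)\asymp(\Lambda V^2)^{1/3}k^{-2/3}$.
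\end{theorem}
\begin{proof}
Let $S=V+\Lambda$ in $(ii)$ and $S=V$ in $(iii)$, and put $\varepsilon_0=(\Lambda VS/k^2)^{1/3}$. The conditions on $k$ imply $V/k\le\varepsilon_0\le2\min\{S,\Lambda\}$. In $(iii)$ they also imply $\Lambda/k\le\varepsilon_0$.

\emph{Upper bounds.} In $(i)$, if $q<12+2\log_2N$, use \eqref{sspg}. Otherwise use Theorem \ref{th:upper}$(ii)$ with $K=\lfloor Nq/6\rfloor$. Draw the indices in advance, and return $x^0$ if some index occurs more than $q$ times. Each count is binomial with mean at most $q/6$, so this has probability at most $N(e/6)^q\le1/N$. It adds at most $\Lambda/N$ to the error.

In $(ii)$ and $(iii)$, take $K=k$ and $N=\min\{k,\lceil S/\varepsilon_0\rceil\}$. Then $S/N\le\varepsilon_0+S/k$ and $\sqrt{N\Lambda V}/k\lesssim\varepsilon_0$. The claims follow from parts $(ii)$ and $(i)$ of Theorem \ref{th:upper}, respectively.

\emph{Lower bounds.} Take $r=R$ and $\sigma=\varepsilon/R^2$, where $0<\varepsilon\le\Lambda$. Condition \eqref{member} becomes
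\begin{equation}\label{epscond}
\varepsilon\le\frac1t\sqrt{\frac{\Lambda V}{800M}}.
\end{equation}
The deterministic version further requires $(m-1)\varepsilon\le V/2$, and the coupled version requires $m\varepsilon\le\Lambda$. As $H\succeq\sigma I$, Theorem \ref{th:lower} then gives $\E\norm{\hat x-x^*}_H^2\ge3\varepsilon/64$. All choices below satisfy $2MD\le n$ under the stated conditions on $n$.

For the last term in $(i)$, use case $(c)$ with $m=1$ and $G=N$, the deterministic version, and equality in \eqref{epscond}.

For the term $V/N$, use case $(a)$ with $m=2N$, $G=t=1$, the deterministic version and $\varepsilon=V/(40N)$. Condition \eqref{epscond} holds because $N\ge V/\Lambda$.

The term $\Lambda/N$ is the usual bound for noiseless regression. Let $\xi$ be uniform on $[2N]$, $h=0$ and $f(x;\xi)=\frac L2(x_\xi-x_\xi^*)^2$. Here $x_\xi$ is a single coordinate, and the $x_\xi^*$ equal $\pm R/\sqrt{2N}$ with independent random signs. Then $g=0$. At least $N$ signs are never observed, so the error is at least $N\cdot\frac L{2N}\cdot\frac{R^2}{2N}=\frac\Lambda{4N}$. This proves $(i)$.

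The last two bounds hold for any number of calls. A method with $k$ calls uses at most $k$ samples, so its error is $\gtrsim S/k$. This gives the term $\Lambda/k$ in $(ii)$, and it settles $(ii)$ and $(iii)$ when $\varepsilon_0<2S/k$. Otherwise use case $(b)$ with
\[
G=1,\qquad m=M=\lceil2S/\varepsilon_0\rceil\le4S/\varepsilon_0\le2k,\qquad t=\lceil2k/M\rceil\le4k/M,\qquad\varepsilon=\varepsilon_0/80.
\]
The right side of \eqref{epscond} is at least $\sqrt{\Lambda VM/800}/(4k)\ge\varepsilon_0/80$, and $m\varepsilon\le S/20$. If $S\le2V$, which includes $(iii)$, the deterministic version applies. If $S>2V$, then $S\le2\Lambda$ and the coupled version applies.
\end{proof}

\begin{theorem}\label{th:strong}
Fix $L\ge\sigma>0$, $R$ and $V$. For all sufficiently large $k$ and all $n$ with $Ck^4\le n\le e^{\sqrt k}$,
\[
\frac1{\ln^2(2\kappa)}\cdot\frac{\kappa V}{\sigma k}\lesssim\cD(k,1)\lesssim\frac{\kappa V}{\sigma k},\qquad\cD(k)\asymp\frac{\sqrt\kappa\,V}{\sigma k},\qquad\cD(k,\infty)\asymp\frac V{\sigma k}.
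\]
\end{theorem}
\begin{proof}
The first upper bound is \eqref{sspgstrong}. The other two follow from Theorem \ref{th:upper}$(iii)$ and $\Sigma\le\kappa\sigma V$. Take $N=\lceil k/\sqrt\kappa\rceil$ and $K=k$ for the second, and $N=k$ with $K$ large for the third. In each case the terms containing $R$ are $o(1/k)$.

For the lower bounds we use the deterministic version. Lemma \ref{lem:member} requires
\[
r^2\le\frac{\kappa V}{800\,\sigma Mt^2},\qquad(m-1)\sigma r^2\le\frac V2,\qquad r\le R.
\]
The last condition holds for large $k$ in each of the following choices.

For $\cD(k,1)$, use case $(c)$ with $q=1$, $G=\lceil\kappa\rceil$ and $m=\lceil k/G\rceil$. Then $k\le M\le2k$, $m-1\le k/\kappa$ and $t\lesssim\ln(2\kappa)$. We may take $r^2=\kappa V/(1600\sigma kt^2)$.

For $\cD(k)$, use case $(b)$ with $m=M=\lceil2k/\sqrt\kappa\rceil\le3k/\sqrt\kappa$ and $t=\lceil\sqrt\kappa\rceil$. Then $Mt\ge2k$ and $Mt^2\le12k\sqrt\kappa$. We may take $r^2=\sqrt\kappa\,V/(9600\sigma k)$.

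For $\cD(k,\infty)$, use case $(a)$ with $m=2k$, $G=t=1$ and $r^2=V/(1600\sigma k)$.
\end{proof}

\begin{remark}
The $q$-dependent lower bound in Theorem \ref{th:convex}$(i)$, the lower bound in Theorem \ref{th:convex}$(iii)$ and those of Theorem \ref{th:strong} use one fixed quadratic $f$, which the method may know in advance. The loss is thus caused entirely by the access to $h$. Exact gradients and linear algebra with $H$ cannot remove it.
\end{remark}

\section{Application to Parametric Sparse Representation}

The cosparse model considered in \cite{PI} has the components
\[
f(x;\xi)=\tfrac12\norm{T_\xi x-y_\xi}^2+\tfrac\sigma2\norm x^2,\qquad h(x;\xi)=\lambda\norm{\Delta_\xi x}_1,
\]
where $T_\xi$ and $\Delta_\xi$ are rows, or more generally blocks of rows, of the dictionary and of the analysis operator. Here $H=\E[T_\xi^TT_\xi]+\sigma I$.

Let $V=\E\norm{g(\xi)}_{H^{-1}}^2>0$. Theorem \ref{th:upper}$(iii)$ with $K=k$ and $N=\lceil k\sqrt{\sigma V/\Sigma}\rceil$ gives, for large $k$,
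\[
\E\norm{\hat x-x^*}^2\lesssim\sqrt{\frac{\sigma}{\Sigma/V}}\cdot\frac\Sigma{\sigma^2k}.
\]
The second factor is the SSPG bound. The ratio $\Sigma/V$ is the harmonic mean of the eigenvalues of $H$, weighted by the noise along each eigenvector, and it lies in $[\sigma,L]$. The new bound is thus never worse in order. It is better by up to $\sqrt\kappa$ when the noise lies in directions that the dictionary determines well. If $V$ remains finite for $\sigma=0$, the ridge term can be removed from the model, and Theorem \ref{th:convex}$(ii)$ gives prediction error of order $k^{-2/3}$ up to a logarithm.

\section{Conclusion}

Measured against the statistical limit, an intractable regularizer has a polynomial cost. Up to logarithmic factors, SSPG is optimal among methods that call each sample once. Reusing samples improves $k^{-1/2}$ to $k^{-2/3}$, and $\kappa$ to $\sqrt\kappa$, and no method can close the remaining gap.

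These are worst-case statements in dimension polynomial in the budget. The hard instances have a smooth part of large rank and many hinge terms per sample. We leave open the optimal rates when the trace of $H$ is bounded, as it is for single rows of bounded norm, and whether the remaining logarithmic factors can be removed.

\begin{thebibliography}{99}
\bibitem{AD} H. Asi, J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{BM} F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NIPS}, 2013.
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{Beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{BB} L. Bottou, O. Bousquet. The tradeoffs of large scale learning. \emph{NIPS}, 2007.
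\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.} 52, 2024. arXiv:2301.06632.
\bibitem{Def} A. Defazio. A simple practical accelerated method for finite sums. \emph{NIPS}, 2016.
\bibitem{FB} N. Flammarion, F. Bach. Stochastic composite least-squares regression with convergence rate $O(1/n)$. \emph{COLT}, 2017. arXiv:1702.06429.
\bibitem{FSSSSW} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
\bibitem{FGKS} R. Frostig, R. Ge, S. M. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015.
\bibitem{MR} K. Mishchenko, P. Richt\'arik. A stochastic decoupling method for minimizing the sum of smooth and non-smooth functions. arXiv:1905.11535, 2019.
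\bibitem{PI} A. Patrascu, P. Irofti. Stochastic proximal splitting algorithm for composite minimization. \emph{Optim. Lett.} 15, 2021. arXiv:1912.02039.
\bibitem{PN} A. Patrascu, I. Necoara. Nonasymptotic convergence of stochastic proximal point methods for constrained convex optimization. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem{PRB} L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. \emph{NeurIPS}, 2018.
\bibitem{SBH} A. Salim, P. Bianchi, W. Hachem. Snake: a stochastic proximal gradient algorithm for regularized problems over large graphs. \emph{IEEE Trans. Automat. Control} 64, 2019.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{VFA} K. K. T. Vaidyan, M. P. Friedlander, A. Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489, 2026.
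\bibitem{WB} M. Wang, D. P. Bertsekas. Stochastic first-order methods with random constraint projection. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:stream}]
Put
\[
\beta=\min\Big\{\frac12,\ \omega\sqrt{\frac V{\Lambda N}}\Big\},\qquad\nu=2L+\frac{\beta NL}{\omega^2},\qquad P_j=\nu I+\beta jH.
\]
Set $x^1=x^0$. For $j\in[N]$, let $p^j$ be the point of Lemma \ref{lem:fresh} for $x^j$, $\xi_j$ and $P_j$. We compute $x^{j+1}$ such that
\[
\norm{x^{j+1}-p^j}_{P_j}^2\le\frac1{4N}\norm{x^j-p^j}_{P_j}^2.
\]
The smooth part of this subproblem has condition number at most $\chi=1+\omega^2$. Start at $x^j$, take one proximal gradient step, and then run the accelerated proximal gradient method for strongly convex problems. After $l$ iterations, the squared distance to $p^j$ is at most $\mathcal O(\chi)(1-\chi^{-1/2})^l$ times its initial value \cite[Theorem 10.42]{Beck}. Passing to the $P_j$-norm costs another factor $\chi$, so $\mathcal O(\omega\ln(2N\omega))$ iterations suffice. Each needs one call and one product with $H$.

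Let $\theta=1+1/N$ and $r_j=\E\norm{x^j-x^*}_{P_{j-1}}^2$, so that $r_1\le\nu R^2$. By Young's inequality,
\[
\norm{x^{j+1}-x^*}_{P_j}^2\le\theta\big(\norm{p^j-x^*}_{P_j}^2+N\norm{x^{j+1}-p^j}_{P_j}^2\big).
\]
We have $P_j=P_{j-1}+\beta H$ with $\beta\le\frac12$, and $P_j\succeq\beta jH$. Lemma \ref{lem:fresh} therefore gives
\[
\theta^{-1}r_{j+1}\le r_j-\tfrac12\E\norm{x^j-x^*}_H^2+\frac{4V}{\beta j}.
\]
Multiply by $\theta^{1-j}\in[1/e,1]$ and sum over $j$. The average $\hat x$ of $x^1,\dots,x^N$ satisfies
\[
\E\norm{\hat x-x^*}_H^2\lesssim\frac{\nu R^2}N+\frac{V\ln(2N)}{\beta N}=\frac{2\Lambda}N+\frac{\beta\Lambda}{\omega^2}+\frac{V\ln(2N)}{\beta N}.
\]
Substituting the value of $\beta$ completes the proof.
\end{proof}

\end{document}
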